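# Routed Modern Hopfield Models: Sub-Quadratic Retrieval of Arbitrary Patterns from Their Whole Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sub-quadratic sparse-structured modern Hopfield model whose mask provably contains the target memory. The retrieval theorem of Hu et al. (2025) assumes this property. Their sub-quadratic masks do not ensure it, and their top-$K$ mask takes quadratic time.

Our guarantee holds for any $M$ distinct patterns, and simultaneously for all queries within half the distance from the target to its nearest neighbor. Up to factors quadratic in the dimension and logarithmic in the aspect ratio, retrieval takes time $M^{\rho_q+\delta}$ after $M^{1+\rho_s+\delta}$ preprocessing, whenever $\sqrt{2\rho_q}+\sqrt{\rho_s}\ge1$ and $\delta>0$. Thus $M$ queries cost $M^{1.172}$ in total, whereas published nearest-neighbor bounds lead to $M^{4/3}$. For masks of size $k$, the error prefactor drops from $M+k-2$ to $2(k-1)$.

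The trade-off is optimal among routing trees with low-complexity regions. Retrieval stays sub-quadratic when the basins are dilated by any factor below $\sqrt2$. Under the Orthogonal Vectors Hypothesis, it is not sub-quadratic for any factor above $\sqrt2$.

## 1 Introduction

We ask whether a modern Hopfield model can be fast and still retrieve every memory. The dense model (Ramsauer et al., 2021) scores all $M$ memories against each query. Hu et al. (2025) restrict the softmax to a mask $\mathcal M$ of $k$ memories. Their Theorem 4.1 bounds the error in retrieving a memory $\xi_\mu$, and their convergence and capacity results share its hypotheses.

That theorem leaves three gaps.

- **(P1) The Target Is Assumed to Be in the Mask.** The bound needs $\mu\in\mathcal M$, a limitation acknowledged in their Appendix B. A random mask meets this condition with probability $k/M$, and a sliding window ignores the content of the query. The top-$K$ mask first scores every memory.
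- **(P2) The Error Bound Grows with $M$.** Its prefactor is $M+k-2$, however small the mask is.
- **(P3) The Cost of a Reliable Mask Is Unknown.** Nothing relates running time to the size of the basins from which retrieval succeeds.

**Overview of Our Theoretical Results.** For (P1), we compute the mask with a *router*, a data structure that shortlists memories for each query. With high probability it misses no target anywhere in any basin. For (P2), a direct estimate on the mask removes $M$ from the error bound. For (P3), we determine the optimal exponents for routing trees and locate the basin size at which sub-quadratic retrieval ends.

| Retrieval from whole basins | Build plus $M$ queries | Query time, near-linear build | Build time, query exponent $0$ |
|---|---|---|---|
| Dense or top-$K$ model | $M^2$ | $M$ | n/a |
| Andoni et al. (2017) with Rankin's bound (Section 1.1) | $M^{4/3}$ | $M^{3/4}$ | $M^4$ |
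| **Theorem 4.1** | $M^{4-2\sqrt2}\le M^{1.172}$ | $M^{1/2}$ | $M^2$ |

*Table 1. Factors $M^\delta$ and the dependence on dimension and aspect ratio are omitted.*

**Contributions.**

- We remove the hypothesis $\mu\in\mathcal M$ at sub-quadratic cost (Theorem 4.1). This is our main result. The patterns are arbitrary, each has its own basin radius, and the algorithm is not told these radii.
- We deduce storage and convergence conditions that do not involve $M$, and the largest possible capacity at a given basin radius (Corollary 4.1.2, Proposition 4.1).
- We show that the exponents are optimal for routing trees (Theorem 4.2) and that the range of basin sizes is conditionally optimal for all algorithms (Proposition 4.2).

**Notations.** The memories $\xi_1,\dots,\xi_M\in\mathbb R^d$ are distinct, $M\ge2$, and $m=\max_\mu\|\xi_\mu\|$. The closed Euclidean ball is $B(c,r)$. Put

$$R_\mu=\tfrac12\min_{\nu\ne\mu}\|\xi_\mu-\xi_\nu\|,\qquad R=\min_\mu R_\mu,\qquad \Lambda=1+\log_2(m/R).$$

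For $b$-bit fixed-point entries, $\Lambda=O(b+\log d)$. Upper bounds count real operations, including floor, elementary functions and random sampling. We assume $d,\Lambda\le M$, since otherwise a linear scan meets our bounds.

**Organization.** Section 2 recalls the masked model. Section 3 constructs the router, and Section 4 states its guarantees. Proofs are in Appendix C.

### 1.1 Related Work

**Modern Hopfield Models.** Sparse transformations reduce the retrieval error (Hu et al., 2023) and can make retrieval exact (Santos et al., 2024). Capacity has been studied through random energy models (Lucibello & Mézard, 2024) and spherical codes (Hu et al., 2024b). All these models score every memory.

Hu et al. (2024a), following Alman & Song (2023), approximate the dense update in almost linear time for small norms and prove conditional hardness for large norms. We need no norm bound, because we ask for accuracy only on the basins. Rae et al. (2016) and Kitaev et al. (2020) already select masks by approximate search or hashing, without a guarantee on whole basins.

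**Nearest-Neighbor Search.** The closest work is Andoni et al. (2017). They solve $c$-approximate search with query exponent $\rho_q$ and space exponent $1+\rho_s$ when

$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_s}\ge\sqrt{2c^2-1}.$$

Near the edge of a basin, two memories can be almost equally close, so a direct application forces $c\to1$. Rankin's (1955) bound helps: for $c<\sqrt2$, a ball of radius $cR$ holds at most $2/(2-c^2)$ memories. Subsampling then isolates the target, and letting $c\to\sqrt2$ gives the middle row of Table 1. This is the strongest baseline we know.

If only space is counted, function inversion lowers the exponent $3/4$ to $12/17$ (McCauley, 2024; see also Dinur et al., 2026). Arthur & Oudot (2010), Mou & Wang (2016) and Charikar et al. (2020) exploit bounds on the number of nearby points in other settings.

**Origin of the Techniques.** Carving out dense caps and recentering is due to Andoni & Razenshteyn (2015). Spherical filters are due to Becker et al. (2016), and we use the two-threshold form found in Christiani (2017) and Andoni et al. (2017). Filters and blockwise projections without false negatives follow Ahle (2017) and Wei (2019). Shifted grids follow Chan (1998).

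Our improvement comes from using the separation of the memories inside the recursion. Wherever a memory must be filtered, we show that it lies at distance at least about $\sqrt2R_\mu$ from the current center. Seen from that center, its whole basin lies within about $45^\circ$ of it. The baseline pays for $60^\circ$.

## 2 Background: Sparse-Structured Modern Hopfield Models

For a nonempty mask $\mathcal M\subseteq[M]$ and $\beta>0$, the auto-associative sparse-structured update is

$$\mathcal T_{\mathcal M}(x)=\sum_{\nu\in\mathcal M}\pi_\nu\xi_\nu,\qquad \pi_\nu=\frac{e^{\beta\langle x,\xi_\nu\rangle}}{\sum_{\nu'\in\mathcal M}e^{\beta\langle x,\xi_{\nu'}\rangle}}.$$

Let $\widetilde\Delta_\mu(x)=\min_{\nu\neq\mu}\langle x,\xi_\mu-\xi_\nu\rangle$ and $\mathcal S_\mu=B(\xi_\mu,R)$. Theorem 4.1 of Hu et al. (2025) gives, for $|\mathcal M|=k$ and $x\in\mathcal S_\mu$,

$$\|\mathcal T_{\mathcal M}(x)-\xi_\mu\|\le m(M+k-2)\,e^{-\beta\widetilde\Delta_\mu(x)}\qquad\text{provided }\mu\in\mathcal M.\tag{2.1}$$

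We quote the form used in their Appendix D.7. Their main text prints $\langle\xi_\mu,\xi_\nu\rangle$ in place of $\langle x,\xi_\nu\rangle$.

**Definition 2.1 (Basin).** The basin of $\xi_\mu$ at dilation $\theta>0$ is $\mathcal B_\mu(\theta)=B(\xi_\mu,\theta R_\mu)$.

Thus $\mathcal S_\mu\subseteq\mathcal B_\mu(1)$, and one close pair of memories does not shrink the other basins.

## 3 Routed Modern Hopfield Models

**High-Level Overview.** Section 3.1 turns a router into retrieval dynamics. Section 3.2 builds a search tree for points in one ball. Section 3.3 assembles such trees into a router.

### 3.1 Retrieval Dynamics

**Definition 3.1 (Routed Model).** A router assigns a list $\mathcal C(x)\subseteq[M]$ to each $x\in\mathbb R^d$. It *covers* $\mu$ at dilation $\theta$ if $\mu\in\mathcal C(x)$ for every $x\in\mathcal B_\mu(\theta)$.

The mask $\mathcal M_k(x)$ consists of the $k$ listed memories nearest to $x$, or the whole list if it is shorter. Ties are broken by index. We set

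$$\mathcal T_{\rm Routed}(x)=\mathcal T_{\mathcal M_k(x)}(x),$$

and $\mathcal T_{\rm Routed}(x)=x$ if the list is empty.

For memories of equal norm, this is the top-$k$ model applied to the list.

### 3.2 The Filter Tree

Fix $\theta\in(0,\sqrt2)$, $\delta>0$ and $\rho_q,\rho_s\ge0$ with

$$\sqrt{2\rho_q}+\sqrt{(2-\theta^2)\rho_s}\ \ge\ \theta.\tag{3.1}$$

Hidden constants depend only on these four numbers. We take $M$ sufficiently large, since a linear scan handles bounded $M$.

**Angles.** By decreasing $\rho_q$ and $\rho_s$, we may assume equality in (3.1). Write $\theta/\sqrt2=\sin\varphi_0$ with $\varphi_0\in(0,\pi/2)$. Then some $\psi_s\in[0,\varphi_0]$ satisfies

$$\sqrt{\rho_s}=\tan\psi_s,\qquad\sqrt{\rho_q}=\frac{\sin(\varphi_0-\psi_s)}{\cos\psi_s}.$$

For small $\varepsilon\in(0,1/4)$, define

$$\theta_1=\theta\,\frac{1+\varepsilon}{1-\varepsilon},\qquad \sin\varphi=\frac{\theta_1\sqrt{1+\varepsilon}}{\sqrt2\,(1-\varepsilon)},\qquad\psi_q=\varphi-\psi_s.$$

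As $\varepsilon\to0$, the acute angle $\varphi$ decreases to $\varphi_0$. We can therefore fix $\varepsilon$ so that $\sin\varphi<1$, $\varepsilon<\cos\varphi$, and

$$\frac{\sin^2\psi_s}{(\cos\psi_s-\varepsilon)^2}<\rho_s+\frac\delta2,\qquad \frac{\sin^2\psi_q}{(\cos\psi_s-\varepsilon)^2}<\rho_q+\frac\delta2.\tag{3.2}$$

In particular, $\theta_1<\sqrt2$.

**Sizes.** Set $n=\lceil\ln^2M\rceil$, $t=(\ln M)^{1/4}$, $\zeta=\varepsilon^2/4$, and

$$\tau=e^{-(t\cos\psi_s-2-(t+1)\varepsilon)^2/2},\qquad Y=\Big\lceil\frac{2n}{\tau\varepsilon^2}\Big\rceil,$$

$$N=\big\lceil6n^2e^{(t+1)^2/2}\big\rceil,\qquad A(\psi)=6Ne^{-(t\cos\psi-4)^2/2}.$$

Each of $1/\tau$, $Y$ and $N$ is $e^{O(t^2)}=M^{o(1)}$.

**Definition 3.2 (Filter Tree at Scale $s$).** A node is a triple $(P,c,r)$, where $P\subset B(c,r)\subset\mathbb R^n$ has at most $M$ points. The root has radius $s(n+1)\sqrt n$. Each node is processed as follows with fresh randomness, and empty children are discarded.

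1. **Stop.** If $|P|\le1/\tau$, the node is a leaf storing $P$. Otherwise, if $r\le s/2$, it is a leaf storing nothing.

2. **Shrink.** Let $r'=r\sqrt{1-\zeta^2}$. The points with $\|p-c\|<(1-\varepsilon)r$ form a child with ball $B(c,r')$. The others form the *shell*.

   For shell points put $u_p=(p-c)/\|p-c\|$, and call $p,p'$ *neighbors* if $\langle u_p,u_{p'}\rangle\ge\varepsilon^2/2$. If the shell is nonempty, draw $Y$ independent uniform pivots from it. For each pivot $p'$ in turn, its unassigned neighbors form a child with ball $B(c+\zeta ru_{p'},r')$.

   A query at the node enters all these children. Let $P^\circ$ be the set of shell points left over.

3. **Filter.** If $|P^\circ|\le8\tau|P|$, create the single child $(P^\circ,c,r)$, which every query at the node enters. Otherwise draw independent standard Gaussian vectors $g_1,\dots,g_N\in\mathbb R^n$. Write

   $$P_g=\{p\in P^\circ:\langle g,u_p\rangle\ge t\cos\psi_s-2\},$$

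   and call $g$ *light* if $|P_g|\le8\tau|P|$. Each light $g_i$ gives a child $(P_{g_i},c,r)$. A query $y$ enters it if

   $$y\ne c\quad\text{and}\quad\langle g_i,y-c\rangle\ge(t\cos\psi_q-3)\|y-c\|.$$

A query reports the points stored in all leaves that it reaches.

The balls in Step 2 do contain their points. Indeed $(1-\varepsilon)r\le r'$. Also, a neighbor $p$ of $p'$ has $\langle p-c,u_{p'}\rangle\ge\zeta r$, so $\|p-c-\zeta ru_{p'}\|^2\le(1-\zeta^2)r^2$.

**Lemma 3.1 (One Node).** For any internal node $(P,c,r)$, the following hold with probability at least $1-e^{-n/2}$. Parts (b) and (c) apply when filters are drawn.

(a) For every unit vector $z$, at most $\tau|P|$ points $p\in P^\circ$ have $\langle u_p,z\rangle\ge\varepsilon$.

(b) For every unit vector $v$ and $\psi\in\{\psi_s,\psi_q\}$, at most $A(\psi)$ indices $i$ have $\langle g_i,v\rangle\ge t\cos\psi-3$.

(c) For every $p\in P^\circ$ and every unit vector $v$ within angle $\varphi$ of $u_p$, some light $g_i$ has $p\in P_{g_i}$ and $\langle g_i,v\rangle\ge t\cos\psi_q-3$.

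*Proof.* Given in Appendix C.1. ∎

**Lemma 3.2 (One Tree).** With probability at least $1-e^{-n/3}$, a filter tree at scale $s$ on a set $P_0$ has both properties below.

(a) It is built in time $O(|P_0|M^{\rho_s+\delta/2})$, and every query takes time $O(M^{\rho_q+\delta/2})$.

(b) Whenever $\varrho>s/2$ and $p\in P_0$ is at distance at least $2\varrho$ from all other points of $P_0$, every query in $B(p,\theta_1\varrho)$ reports $p$.

*Proof.* Given in Appendix C.2. ∎

Part (b) requires separation only of $p$. The other points may cluster arbitrarily.

### 3.3 The Router

Draw independent $n\times d$ matrices $G_1,\dots,G_d$ with independent $\mathcal N(0,1/n)$ entries. For each $j\in[d]$, process the projected memories $G_j\xi_\mu$ at the scales $s=2m,m,m/2,\dots$.

At scale $s$ we use $n+1$ grids of half-open cubes of side $2s(n+1)$. Grid $h\in\{0,\dots,n\}$ has a vertex at $2sh(1,\dots,1)$. For each occupied cube, build a filter tree at scale $s$ on the points in it, with the circumscribed ball at the root. Stop after the first scale at which no cube contains two projected memories.

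Given $x$, locate $G_jx$ in every grid by binary search among the occupied cubes, and query the corresponding tree. The list $\mathcal C(x)$ consists of all reported indices.

## 4 Theoretical Analysis

### 4.1 Memory Retrieval: Error Bounds and Fixed Point Convergence

**Theorem 4.1 (Unconditional Sub-Quadratic Retrieval).** Fix $\theta\in(0,\sqrt2)$, $\delta>0$ and $\rho_q,\rho_s\ge0$ with

$$\sqrt{2\rho_q}+\sqrt{(2-\theta^2)\rho_s}\ge\theta.$$

For any $M$ distinct memories, with probability at least $1-1/M$ over the router, the following hold simultaneously for all $x\in\mathbb R^d$, $k\in[M]$ and $\beta>0$.

(i) The router is built in time and space $O(d^2\Lambda M^{1+\rho_s+\delta})$, and $\mathcal T_{\rm Routed}(x)$ is computed in time $O(d^2\Lambda M^{\rho_q+\delta})$.

(ii) The router covers every memory at dilation $\theta$.

(iii) If $x\in\mathcal B_\mu(\theta)$ and fewer than $k$ other memories are at least as close to $x$ as $\xi_\mu$, then $\mu\in\mathcal M_k(x)$ and

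$$\|\mathcal T_{\rm Routed}(x)-\xi_\mu\|\le2m(k-1)\,e^{-\beta\widetilde\Delta_\mu(x)}.\tag{4.1}$$

*Proof.* Given in Appendix C.3. ∎

At dilation $1$, the condition in (iii) can fail only through a tie on the boundary.

**Corollary 4.1.1 (Whole Basins).** Take $\theta=1$ and $\rho_q=\rho_s=3-2\sqrt2$, with $\delta$ small. Building the router and answering $L$ queries takes time

$$O\big(d^2\Lambda\,(M+L)\,M^{0.172}\big).$$

For $k\ge2$, bound (4.1) holds for every $\mu$ on all of $\mathcal B_\mu(1)\supseteq\mathcal S_\mu$. For $k=1$, we have $\mathcal T_{\rm Routed}(x)=\xi_\mu$ whenever $\|x-\xi_\mu\|<R_\mu$.

**Remark 4.1 (Comparison with (2.1)).** The hypothesis $\mu\in\mathcal M$ has become a conclusion. The basins are at least as large, and $2(k-1)\le M+k-2$ with equality only at $k=M$. The new prefactor is elementary: it is the estimate of Ramsauer et al. (2021) applied to the mask. The substance of the theorem is that (i) and (ii) hold together.

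Because one router works for all queries, the dynamics can be iterated.

**Corollary 4.1.2 (Storage and Convergence).** Let $\theta=1$ and $0<r<R_\mu$. Let $\Gamma$ be the minimum of $\widetilde\Delta_\mu$ on $B(\xi_\mu,r)$, and put $\kappa=(k-1)e^{-\beta\Gamma}$.

(a) If $2m\kappa\le r$, then $\mathcal T_{\rm Routed}$ maps $B(\xi_\mu,r)$ into itself.

(b) Suppose also that $4\beta m^2\kappa<1$. For any $x_0$ in this ball, iterating $\mathcal T_{\mathcal M_k(x_0)}$ from $x_0$ converges geometrically to a fixed point within $2m\kappa$ of $\xi_\mu$.

If all memories have equal norm, then $\Gamma\ge2R_\mu(R_\mu-r)$.

*Proof.* Both corollaries are proved in Appendix C.4. ∎

### 4.2 Memory Capacity

Say that a map *stores the memories at radius $r$* if the balls $B(\xi_\mu,r)$ are pairwise disjoint and each is mapped into itself.

**Proposition 4.1 (No Loss of Capacity).** Let all memories have norm $m$, let $d\ge2$, and let $0<r\le m/2$. If any map stores them at radius $r$, then so does the model of Corollary 4.1.1, provided

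$$k=1\qquad\text{or}\qquad\beta\ge\frac{\ln(2m(k-1)/r)}{2R(R-r)}.$$

With $k=1$, its capacity therefore equals the largest number of points on the sphere with pairwise distances above $2r$. This number is at least $(m/2r)^{d-1}$.

*Proof.* Given in Appendix C.4. ∎

Exhaustive search also has this capacity. The routed model attains it with query exponent $0.172$.

### 4.3 Optimality

**Definition 4.1 (Routing Tree).** Let $\mathcal Q$ be a family of subsets of $\mathbb R^d$. A routing tree over $\mathcal Q$ is a finite rooted tree with at least one edge. The root has region $\mathbb R^d$. Every other node $v$ has a region $Q_v\in\mathcal Q$ contained in that of its parent.

Each leaf carries one index, and $\mathcal C(x)$ lists the indices of the leaves whose regions contain $x$. The *size* is the number of leaves. The *cost* is the maximum over $x$ of the number of nodes whose parent's region contains $x$.

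The tree may depend on the memories in any way. Only $\mathcal Q$ is fixed beforehand.

Our router is a routing tree: write out the binary searches, give each stored index its own leaf, and delete branches without indices. Each region is then a Boolean formula of size $\operatorname{polylog}M$ in quadratic inequalities in $x$. Such regions have VC dimension $(d\log M)^{O(1)}$ (Goldberg & Jerrum, 1995).

**Theorem 4.2 (The Trade-off Is Tight for Routing Trees).** Let $\theta\in(0,\sqrt2)$, and suppose $\rho_q,\rho_s\ge0$ violate (3.1). There are $C,c_0>0$ with the following property.

Let $C\ln M\le d\le M^{o(1)}$, let $\mathcal Q$ have VC dimension $M^{o(1)}$, and draw the memories independently and uniformly from $\{\pm1\}^d$. With probability $1-o(1)$, every routing tree over $\mathcal Q$ of size at most $M^{1+\rho_s}$ and cost at most $M^{\rho_q}$ covers at most $M^{1-c_0}$ memories at dilation $\theta$.

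*Proof.* Given in Appendix C.5. ∎

The random instance and the use of hypercontractivity come from Panigrahy et al. (2010) and Andoni et al. (2017). Controlling data dependence through bounded complexity comes from Andoni & Razenshteyn (2016). We give a full proof because their statements do not cover our router.

The Orthogonal Vectors Hypothesis (OVH) says that for every $\delta>0$ there is $C$ such that no randomized $O(M^{2-\delta})$-time algorithm decides whether two sets of $M$ vectors in $\{0,1\}^{\lceil C\ln M\rceil}$ contain an orthogonal pair. It follows from the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Proposition 4.2 (The Threshold $\sqrt2$).** Assume OVH, and fix $\theta>\sqrt2$ and $\delta>0$. Consider $M$ memories of equal norm and $M$ queries, each lying in every basin $\mathcal B_\mu(\theta)$. In some dimension $O(\log M)$, no $O(M^{2-\delta})$-time algorithm finds a nearest memory for all the queries with probability at least $0.9$.

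*Proof.* Given in Appendix C.6. ∎

For every $\theta<\sqrt2$, by contrast, Theorem 4.1 applies with $\rho_q=\rho_s=\theta^2/(\sqrt2+\sqrt{2-\theta^2})^2<1$.

## 5 Conclusion and Discussion

A sparse-structured Hopfield model can retrieve arbitrary memories from their whole basins without scoring most of them. For $M$ memories and $M$ queries, the exponent is $4-2\sqrt2$, and routing trees with low-complexity regions cannot improve it.

**Accuracy-Efficiency Tradeoff.** On the undilated basins, the routed model meets the standard error bound of the dense model and loses no capacity. The price of speed appears in the admissible dilation, which under OVH ends at $\sqrt2$.

# Supplementary Material

## A Limitations and Future Work

The bounds are asymptotic, their constants are large, and we report no experiments. Per query, the router beats a linear scan only when $d\Lambda\ll M^{1-\rho_q-\delta}$. We claim no accuracy outside the basins.

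Theorem 4.2 does not cover graph search, function inversion, or trees whose regions have polynomially large VC dimension. The dilation $\theta=\sqrt2$ itself remains open.

## B Supplementary Theoretical Backgrounds

We use the following standard facts. See Wainwright (2019) for the Gaussian bounds and O'Donnell (2014) for hypercontractivity.

**(F1) Gaussian tails.** If $Z$ is centered Gaussian with variance at most $1$, then $\Pr[Z>h]\le e^{-h^2/2}$ for $h\ge0$, and $\Pr[Z>2]<1/8$. A standard Gaussian $g\in\mathbb R^n$ satisfies $\Pr\big[\,|\|g\|^2/n-1|\ge\varepsilon\big]\le2e^{-n\varepsilon^2/8}$ for $\varepsilon\in(0,1)$. The spectral norm of an $a\times b$ standard Gaussian matrix exceeds $\sqrt a+\sqrt b+h$ with probability at most $e^{-h^2/2}$.

**(F2) Nets.** Every subset of the unit sphere in $\mathbb R^n$ contains a $(1/n)$-net of itself with at most $(3n)^n$ points.

**(F3) Chernoff's bound.** If $X$ is binomial and $A\ge6\,\mathbb EX$, then $\Pr[X\ge A]\le2^{-A}$.

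**(F4) Random signs.** Let $\lambda\in(0,1)$ and $D\ge6\lambda^{-2}\ln M$. By Hoeffding's inequality, with probability at least $1-1/M$, all pairwise squared distances among $M$ independent uniform vectors in $\{\pm1\}^D$ are at least $2(1-\lambda)D$.

**(F5) Sauer–Shelah.** A family of VC dimension at most $V$ has at most $(D+1)^V$ traces on any set of $D$ points.

**(F6) Hypercontractivity.** Let $0<\alpha<1$. Obtain $y$ from $\xi\in\{\pm1\}^d$ by flipping each coordinate independently with probability $(1-\alpha)/2$, and put $T_\alpha f(\xi)=\mathbb Ef(y)$. If $p\ge1$ and $p-1=\alpha^2(q-1)$, then $\|T_\alpha f\|_q\le\|f\|_p$ under the uniform measure.

## C Proofs of Main Text

### C.1 Lemma 3.1

**Part (a).** Consider a shell point with more than $\tau\varepsilon^2|P|/2$ neighbors, counting itself. It survives into $P^\circ$ only if no pivot is its neighbor. This has probability at most $(1-\tau\varepsilon^2/2)^Y\le e^{-n}$. So, except with probability $Me^{-n}$, no such point survives.

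On that event, fix any unit $z$ and let $Z=\{p\in P^\circ:\langle u_p,z\rangle\ge\varepsilon\}$. Splitting pairs into neighbors and non-neighbors gives

$$\varepsilon^2|Z|^2\le\Big\|\sum_{p\in Z}u_p\Big\|^2\le|Z|\Big(\frac{\tau\varepsilon^2|P|}2+\frac{\varepsilon^2|Z|}2\Big).$$

Hence $|Z|\le\tau|P|$. For the rest of the proof, condition on pivots for which (a) holds. The filters are independent of them.

**Part (b).** By (F1), all $\|g_i\|\le n$ except with probability $Ne^{-n^2/4}$. In that case, moving $v$ by at most $1/n$ changes each $\langle g_i,v\rangle$ by at most $1$.

Let $\hat v$ be a point of a $(1/n)$-net of the sphere. The number of $i$ with $\langle g_i,\hat v\rangle\ge t\cos\psi-4$ is binomial with mean at most $A(\psi)/6$. Since $A(\psi)\ge36n^2$, (F3) shows that it reaches $A(\psi)$ with probability at most $2^{-36n^2}$. A union bound over the net and both values of $\psi$ proves (b).

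**Part (c).** Fix $p\in P^\circ$ and a point $\hat v$ of a $(1/n)$-net of the cap of angular radius $\varphi$ around $u_p$. Since $\varphi=\psi_s+\psi_q$, the arc from $u_p$ to $\hat v$ contains a unit vector $z$ with

$$\langle z,u_p\rangle\ge\cos\psi_s,\qquad\langle z,\hat v\rangle\ge\cos\psi_q.$$

Condition a standard Gaussian $g$ on $\langle g,z\rangle=h$, where $h\in[t,t+1]$. For every unit $w$, the variable $\langle g,w\rangle$ is then Gaussian with mean $h\langle z,w\rangle$ and variance at most $1$. Thus each of the inequalities

$$\langle g,u_p\rangle\ge t\cos\psi_s-2,\qquad\langle g,\hat v\rangle\ge t\cos\psi_q-2\tag{C.1}$$

fails with probability less than $1/8$.

If $p'\in P^\circ$ has $\langle u_{p'},z\rangle<\varepsilon$, then $\langle g,u_{p'}\rangle$ has mean at most $(t+1)\varepsilon$. By (F1) and the definition of $\tau$, this point lies in $P_g$ with probability at most $\tau$. By (a), $P^\circ$ has at most $\tau|P|$ other points. So the conditional mean of $|P_g|$ is at most $2\tau|P|$, and by Markov's inequality $g$ fails to be light with probability at most $1/4$.

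With conditional probability at least $1/2$, therefore, $g$ is light and satisfies (C.1). Moreover,

$$\Pr\big[\langle g,z\rangle\in[t,t+1]\big]\ge\tfrac13e^{-(t+1)^2/2}.$$

By the choice of $N$, all $N$ filters fail with probability at most $e^{-n^2}$. Take a union bound over $p$ and $\hat v$. Passing from $\hat v$ to an arbitrary $v$ in the cap loses at most $1$ in (C.1), which proves (c).

The total failure probability is at most

$$Me^{-n}+Ne^{-n^2/4}+2(3n)^n2^{-36n^2}+M(3n)^ne^{-n^2}\le e^{-n/2}.\qquad∎$$

### C.2 Lemma 3.2

**Depth.** Call an edge a shrink edge or a filter edge according to the step that created it. A shrink edge multiplies the radius by $\sqrt{1-\zeta^2}$, and internal nodes have radius above $s/2$. So a path has at most $H=O(\log n)$ shrink edges.

A filter edge multiplies the number of points by at most $8\tau$. So a path has at most $K$ filter edges, where

$$K=\Big\lfloor\frac{\ln M}{\ln(1/(8\tau))}\Big\rfloor\le\frac{(2+o(1))\ln M}{t^2(\cos\psi_s-\varepsilon)^2}=O(\sqrt{\ln M}).$$

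There are at most $(Y+N+2)^{H+K+1}=M^{O(1)}$ possible node positions. Apply Lemma 3.1 at each position, conditionally on its ancestors. Its conclusions then hold at all internal nodes except with probability $M^{O(1)}e^{-n/2}\le e^{-n/3}$. We work on this event.

**Part (a).** Since $\ln n=o(t)$, we have $\ln A(\psi)=\tfrac12t^2\sin^2\psi+O(t)$. Hence, for $\psi\in\{\psi_s,\psi_q\}$,

$$A(\psi)^K\le M^{\sin^2\psi/(\cos\psi_s-\varepsilon)^2+o(1)}.\tag{C.2}$$

At any node, a query follows at most $Y+1$ shrink edges. By Lemma 3.1(b), it follows at most $A(\psi_q)$ filter edges. Group the visited nodes by the sequence of edge types leading to them. Their number is at most

$$2^{H+K+1}(Y+1)^HA(\psi_q)^K=M^{o(1)}A(\psi_q)^K,$$

because $H\ln(Y+1)=O(\sqrt{\ln M}\,\ln\ln M)$. Each visit costs $O(n(Y+N+1/\tau))=M^{o(1)}$.

A stored point follows either one shrink edge or at most $A(\psi_s)$ filter edges. It thus belongs to at most $(H+K+1)A(\psi_s)^K$ nodes. Processing a node costs $|P|M^{o(1)}$. Both time bounds now follow from (C.2) and the strict inequalities (3.2).

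**Part (b).** Let $\|y-p\|\le\theta_1\varrho$. Suppose that $y$ reaches a node $(P,c,r)$ with $p\in P$, as it does at the root. If $|P|\le1/\tau$, then $p$ is reported.

Otherwise $P$ has a second point, so $2r\ge2\varrho>s$ and the node is internal. It suffices to find a child that contains $p$ and that $y$ enters. This is immediate unless $p\in P^\circ$ and $|P^\circ|>8\tau|P|$.

In that case, apply Lemma 3.1(a) with $z=-u_p$. More than $7\tau|P|>7$ points $p'\in P^\circ$ have $\langle u_p,u_{p'}\rangle>-\varepsilon$. Choose one with $p'\ne p$. Then

$$4\varrho^2\le\|p-p'\|^2\le2(1+\varepsilon)r^2.$$

Since $\|p-c\|\ge(1-\varepsilon)r$, it follows that

$$\|y-p\|\le\theta_1\varrho\le\frac{\theta_1\sqrt{1+\varepsilon}}{\sqrt2\,(1-\varepsilon)}\,\|p-c\|=\|p-c\|\sin\varphi.$$

Thus $y\ne c$, and the angle between $y-c$ and $u_p$ is at most $\varphi$. Lemma 3.1(c) supplies the required child. The tree has finite depth, so $p$ is eventually reported. ∎

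### C.3 Theorem 4.1

**Step 1: Projections.** With probability at least $1-M^{-2}$, both of the following hold.

- (G1) Every $G_j$ preserves all distances between memories within a factor $1\pm\varepsilon$.
- (G2) For every $w\in\mathbb R^d$, some $j$ has $\|G_jw\|\le(1+\varepsilon)\|w\|$.

Property (G1) follows from (F1) and a union bound over at most $dM^2\le M^3$ events.

For (G2), stack the $G_j$ into a $dn\times d$ matrix $G$. By (F1) with $h=\varepsilon\sqrt n/2$, except with probability $e^{-\varepsilon^2n/8}$,

$$\|G\|\le\sqrt d+\sqrt{d/n}+\varepsilon/2\le(1+\varepsilon)\sqrt d.$$

Then $\sum_j\|G_jw\|^2\le(1+\varepsilon)^2d\|w\|^2$, and some term is at most the average.

**Step 2: Grids.** Two points at distance less than $2s$ share a cube in at least one grid of scale $s$. To see this, note that in each coordinate the walls of the $n+1$ grids sit at the multiples of $2s$. Each multiple belongs to exactly one grid. So each of the $n$ coordinates separates the two points in at most one grid, and some grid is left over.

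By (G1), projected memories are at least $R$ apart. The construction therefore stops by the time the cube diameter $2s(n+1)\sqrt n$ falls below $R$. Thus there are $O(\Lambda+\log n)$ scales for each $j$.

In total there are $d\Lambda\operatorname{polylog}M$ grids and $M^{O(1)}$ trees. With probability at least $1-1/M$, (G1) and (G2) hold and every tree satisfies Lemma 3.2. We work on this event.

**Step 3: Part (i).** Projecting the memories costs $O(Md^2n)$. Each grid partitions them, so sorting its occupied cubes and building its trees costs $O(M^{1+\rho_s+\delta/2})$.

Projecting a query costs $O(d^2n)$. Each grid then takes time $O(M^{\rho_q+\delta/2})$ and reports at most that many indices. Computing distances, sorting, and evaluating the softmax cost $O(d+\log M)$ per reported index. Summing over the grids proves (i).

**Step 4: Part (ii).** Let $x\in\mathcal B_\mu(\theta)$. Choose $j$ by (G2) for $w=x-\xi_\mu$, and put $y=G_jx$ and $p=G_j\xi_\mu$. Let $2\varrho$ be the distance from $p$ to the nearest other projected memory. By (G1),

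$$(1-\varepsilon)R_\mu\le\varrho\le(1+\varepsilon)R_\mu\le2m,$$

and so $\|y-p\|\le(1+\varepsilon)\theta R_\mu\le\theta_1\varrho$.

At the last scale $s_*$ used for $j$, no two projected memories share a cube. Step 2 then gives $\varrho\ge s_*$. Hence some scale in use satisfies $s/2<\varrho\le s$.

At that scale $\|y-p\|<2s$, so $y$ and $p$ share a cube. By Lemma 3.2(b), the tree of that cube reports $p$. Thus $\mu\in\mathcal C(x)$.

**Step 5: Part (iii).** By (ii), $\mu$ is listed. Fewer than $k$ listed memories can precede it, so $\mu\in\mathcal M_k(x)$. Every other $\nu$ in the mask has

$$\pi_\nu\le e^{\beta\langle x,\xi_\nu-\xi_\mu\rangle}\le e^{-\beta\widetilde\Delta_\mu(x)}.$$

Finally, $\mathcal T_{\rm Routed}(x)-\xi_\mu=\sum_{\nu\ne\mu}\pi_\nu(\xi_\nu-\xi_\mu)$. The sum has at most $k-1$ terms, and $\|\xi_\nu-\xi_\mu\|\le2m$. This proves (4.1). ∎

### C.4 Corollaries 4.1.1 and 4.1.2, and Proposition 4.1

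**Corollary 4.1.1.** Since $\sqrt{3-2\sqrt2}=\sqrt2-1$, condition (3.1) holds with equality. Also $3-2\sqrt2<0.172$, which gives the time bound.

Suppose $\nu\ne\mu$ and $\|x-\xi_\nu\|\le\|x-\xi_\mu\|\le R_\mu$. As $\|\xi_\mu-\xi_\nu\|\ge2R_\mu$, the triangle inequality is tight. This forces $\|x-\xi_\mu\|=R_\mu$ and $\xi_\nu=2x-\xi_\mu$. So there is at most one such $\nu$, and there is none if $x$ is in the interior of the basin. Apply Theorem 4.1(iii). ∎

**Corollary 4.1.2.** Step 5 above applies to any mask $\mathcal M\ni\mu$ of size at most $k$. It shows that $\mathcal T_{\mathcal M}$ maps $B(\xi_\mu,r)$ into $B(\xi_\mu,2m\kappa)$. Every $\mathcal M_k(x)$ with $x\in B(\xi_\mu,r)$ is such a mask, which proves (a).

The Jacobian of $\mathcal T_{\mathcal M}$ is $\beta$ times the covariance matrix of the memories under $\pi$. On the ball, its norm is at most

$$\beta\sum_{\nu\in\mathcal M}\pi_\nu\|\xi_\nu-\xi_\mu\|^2\le4\beta m^2\kappa.$$

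Banach's fixed point theorem gives (b).

For equal norms, put $D=\|\xi_\mu-\xi_\nu\|\ge2R_\mu$. On the ball,

$$\langle x,\xi_\mu-\xi_\nu\rangle\ge D^2/2-rD\ge2R_\mu(R_\mu-r).\qquad∎$$

**Proposition 4.1.** The balls are disjoint exactly when $r<R$. In that case $\Gamma\ge2R(R-r)$ for every $\mu$, so either hypothesis gives $2m\kappa\le r$. Corollary 4.1.2(a) then yields storage.

For the last claim we use the classical greedy argument. Take a maximal set on the sphere with pairwise distances above $2r$. The caps of chordal radius $2r$ around its points cover the sphere. The convex hull of each cap lies in a ball of radius $2r$, and surface area is monotone on convex bodies. So each cap has normalized area at most $(2r/m)^{d-1}$. ∎

### C.5 Theorem 4.2

Since (3.1) fails, continuity gives $\sigma\in(0,\theta/\sqrt2)$ and $\eta>0$ such that, with $\alpha=\sqrt{1-\sigma^2}$,

$$\sqrt{\rho_q+2\eta}+\alpha\sqrt{\rho_s+2\eta}<\sigma.$$

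Let $u_j=j\eta$, and let $J$ be the least integer with $u_J\ge\rho_s+\eta$. For $j\in[J]$, put $a_j=(\alpha+\sigma\sqrt{u_j})^2$. Since $u_j\le\rho_s+2\eta$, we have $\alpha\sqrt{u_j}<\sigma$ and

$$a_j-u_j=1-(\sigma-\alpha\sqrt{u_j})^2\le1-\rho_q-2\eta.\tag{C.3}$$

**Step 1: Queries inside the basins.** Choose $\lambda>0$ with $\sigma^2+\lambda\le(1-\lambda)\theta^2/2$, and set $C=6/\lambda^2$. By (F4), with probability $1-o(1)$ we have $R^2\ge(1-\lambda)d/2$.

Obtain $y_\mu$ from $\xi_\mu$ as in (F6), and use the query $x_\mu=\alpha y_\mu$. Then

$$\|x_\mu-\xi_\mu\|^2=(1+\alpha^2)d-2\alpha\langle y_\mu,\xi_\mu\rangle$$

has mean $\sigma^2d$ and variance at most $d$. By Chebyshev's inequality, for large $M$ it is at most $(\sigma^2+\lambda)d\le\theta^2R^2$ with probability at least $1/2$. So every covered $\mu$ satisfies $\Pr[\mu\in\mathcal C(x_\mu)]\ge1/2$.

**Step 2: A small region serves few memories.** For $Q\subseteq\mathbb R^d$, let $\chi_Q(y)=\mathbf 1[\alpha y\in Q]$ on $\{\pm1\}^d$. Put $\gamma(Q)=\mathbb E\chi_Q$ under the uniform measure, and $f_Q=T_\alpha\chi_Q$. Thus $f_Q(\xi_\mu)=\Pr[x_\mu\in Q]$.

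Suppose $\gamma(Q)\le M^{-a_j}$. Take $p=\sigma\sqrt{a_j/u_j}$, which exceeds $1$ because $\alpha\sqrt{u_j}<\sigma$. Take $q=(p-\sigma^2)/\alpha^2$. Then $p-1=\alpha^2(q-1)$ and

$$q\Big(\frac{a_j}p-u_j\Big)=\frac{(\sqrt{a_j}-\sigma\sqrt{u_j})^2}{\alpha^2}=1.$$

For uniform $\xi$, Markov's inequality and (F6) give

$$\Pr\big[f_Q(\xi)\ge M^{-u_j}\big]\le M^{qu_j}\gamma(Q)^{q/p}\le1/M.$$

Let $V\ge1$ bound the VC dimension of $\mathcal Q$, and set $W=3dV=M^{o(1)}$. The probability that at least $W$ memories have $f_Q(\xi_\mu)\ge M^{-u_j}$ is at most $\binom MWM^{-W}\le2^{1-W}$. By (F5), there are at most $2^{2dV}$ distinct functions $\chi_Q$ with $Q\in\mathcal Q$. So, with probability $1-o(1)$, for all $Q\in\mathcal Q$ and $j\in[J]$,

$$\gamma(Q)\le M^{-a_j}\ \Longrightarrow\ \#\{\mu:f_Q(\xi_\mu)\ge M^{-u_j}\}\le W.\tag{C.4}$$

**Step 3: Cutting the tree at $J$ levels.** Fix memories satisfying Steps 1 and 2, and any tree within the size and cost bounds. Write $f_v=f_{Q_v}$.

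For a leaf $\ell$, let $v_j(\ell)$ be the first node on the path from the root to $\ell$ with $\gamma(Q_v)\le M^{-a_j}$. If there is no such node, let $v_j(\ell)=\ell$. Let $F_j$ be the set of all nodes $v_j(\ell)$.

Every node of $F_j$ has a parent whose region has measure above $M^{-a_j}$. Averaging the cost over $x=\alpha y$ with $y$ uniform gives

$$\sum_{v\ne\text{root}}\gamma(Q_{\mathrm{parent}(v)})\le M^{\rho_q}.$$

Hence $|F_j|\le M^{\rho_q+a_j}$.

Call $(v,\mu)$ a *$j$-pair* if $v\in F_j$, some leaf at or below $v$ carries $\mu$, and

$$M^{-u_j}\le f_v(\xi_\mu)\le M^{-u_{j-1}}.$$

Each $v\in F_j$ lies in at most $W$ such pairs, because either (C.4) applies to it or it is a leaf.

Call a leaf $\ell$ carrying $\mu$ *weak* if $f_\ell(\xi_\mu)<M^{-u_J}$. Suppose $\ell$ is not weak. Let $j\in[J]$ be least with $f_{v_j(\ell)}(\xi_\mu)\ge M^{-u_j}$. It exists because $j=J$ qualifies.

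We claim that $(v_j(\ell),\mu)$ is a $j$-pair. For $j=1$, the required upper bound is $f\le1$. For $j>1$, the node $v_j(\ell)$ lies at or below $v_{j-1}(\ell)$, since $a_j>a_{j-1}$. The upper bound then follows from the minimality of $j$.

Therefore, if $\mu\in\mathcal C(x_\mu)$, then $x_\mu$ lies in the region of a weak leaf carrying $\mu$, or in $Q_v$ for some $j$-pair $(v,\mu)$. Summing over $\mu$ and using (C.3),

$$\sum_\mu\Pr[\mu\in\mathcal C(x_\mu)]\le M^{1+\rho_s-u_J}+W\sum_{j=1}^JM^{\rho_q+a_j-u_j+\eta}\le(1+JW)M^{1-\eta}.$$

By Step 1, at most $2(1+JW)M^{1-\eta}\le M^{1-\eta/2}$ memories are covered. Take $c_0=\eta/2$. ∎

### C.6 Proposition 4.2

Let $a_1,\dots,a_M$ and $b_1,\dots,b_M$ in $\{0,1\}^D$ be an Orthogonal Vectors instance with $D=O(\log M)$. Since $\theta>\sqrt2$, some $\lambda\in(0,1)$ satisfies $1+\lambda\le(1-\lambda)\theta^2/2$. Put

$$E=\big\lceil\max\{4D/\lambda,\ 6\lambda^{-2}\ln M\}\big\rceil.$$

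Draw independent uniform $e_\mu\in\{\pm1\}^E$, and define

$$\xi_\mu=(a_\mu,\ \mathbf 1-a_\mu,\ e_\mu),\qquad x_i=(-b_i,\ 0,\ 0).$$

The dimension is $2D+E=O(\log M)$, and every memory has squared norm $D+E$. By (F4), $R^2\ge(1-\lambda)E/2$ with probability at least $1-1/M$. On that event,

$$\|x_i-\xi_\mu\|^2=D+E+\|b_i\|^2+2\langle a_\mu,b_i\rangle\le E+4D\le(1+\lambda)E\le\theta^2R^2.$$

So every query lies in every basin.

The same identity shows that a memory nearest to $x_i$ minimizes $\langle a_\mu,b_i\rangle$. Checking the $M$ returned pairs therefore decides the instance in additional time $O(MD)$. An algorithm as in the statement would contradict OVH. ∎
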